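# Fisher markets with transportation costs in strongly polynomial time with square roots

Claude

*Autonomous unpublished manuscript*

We give a deterministic algorithm that computes an exact equilibrium of a linear Fisher market with arbitrary non-negative per-unit transportation costs. The number of operations is polynomial in the numbers of buyers and goods alone, and all intermediate numbers have polynomial size. The operations are rational arithmetic, comparisons, and square roots rounded down to a power of two. Prices may be irrational, and each is returned as an affine function of a root of an explicit equation in one variable. Without square roots the operation count grows by a factor $O(\log L)$, where $L$ is the input length. In that model, $\Omega(\log L)$ operations are needed even to estimate a price within a factor of two.

**Keywords:** Fisher market model, generalized flows, market equilibrium, strongly polynomial algorithm, transportation costs.

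## Introduction

Equilibria of the linear Fisher market are captured by the convex program of Eisenberg and Gale [1]. Devanur *et al.* [2] gave a combinatorial polynomial time algorithm for them, and Orlin [3] and Végh [4] gave strongly polynomial ones. Strongly polynomial algorithms are also known for linear exchange markets [5] and Arctic auctions [6]. All these markets have rational equilibria.

Adsul *et al.* [7] and, independently, Chakraborty *et al.* [8] let buyer $i$ pay a transportation cost $c_{ij}$ on every unit of good $j$. Both gave convex programs for this model, and both observed that its prices can be irrational. Thus the vertex property behind the simplex-like algorithm of [7] is lost. Chakraborty *et al.* obtained an auction algorithm whose running time is polynomial in the inverse of the accuracy, and noted that the ellipsoid method applies. For an exact primal–dual algorithm they could prove only an exponential bound, and they remarked that Orlin's ideas do not seem to carry over.

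Irrationality is not the only obstacle. Let $u_{ij}$ denote the utilities. Give buyer $i$ the budget $Td_i$, replace $c_{ij}$ by $c_{ij}+Tu_{ij}$, and let $T$ grow. If the utility levels $d_i$ can be met, the limiting problem is to meet them at least cost. This is a minimum cost generalized flow problem, for which a strongly polynomial algorithm was found only in 2024, by Dadush *et al.* [9]. A recent preprint [10] announces such an algorithm for all linear programs. Neither result covers the market, since a linear program with rational data cannot have a unique irrational solution.

In this article, we compute an exact equilibrium with a number of operations polynomial in the numbers of buyers and goods (Theorem 12). No assumption is made on the costs beyond non-negativity, and none on degeneracy. Besides arithmetic and comparisons, we use square roots rounded down to a power of two. Some extra operation is unavoidable if prices are to be estimated at all (Proposition 13). To the best of our knowledge, earlier bounds for this model all grow at least polynomially with the input length.

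The algorithm follows a weighted central path, a device used for Fisher markets by Ye [11]. Crossing long regular stretches of a central path in one step goes back to Vavasis and Ye [12]. Allamigeon *et al.* [13] bounded the number of such steps for linear programs by the number of linear pieces needed to approximate the path (see also [14]). Dadush *et al.* [9] showed that this number is polynomial for generalized flows, by covering all paths with a few walks. Our Lemmas 8 and 9 adapt that idea.

A market differs from a linear program in two ways. First, variables may shrink like the square root of the path parameter, so there are three rates of change instead of two. Second, the budget equations are nonlinear, and a long step must solve them more precisely than any bounded number of Newton iterations can. We handle both with a new step built on a simplex basis. A basis splits the budget equations into independent equations in one variable, whose roots we keep implicit. Its tableau tells us how far we may move. No linear programming algorithm is used as a subroutine.

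*Organization.* We first formulate the problem and define the path. Then we study bases and the points they determine. Next we describe the algorithm and analyse its running time. Finally we prove the lower bound and conclude.

## Equilibrium as the end of a path

### Problem formulation

There are $m$ buyers and $n$ goods, with one unit of each good. Buyer $i$ has money $m_i>0$, utilities $u_{ij}\ge0$, not all zero, and transportation costs $c_{ij}\ge 0$. The data are rational, of total length $L$. Prices $p\ge0$ and an allocation $[x_{ij}]\ge0$ form an equilibrium if the following hold.

*Market clearing:* $\sum_i x_{ij}\le1$ for every good, with equality if $p_j>0$, and $\sum_j(p_j+c_{ij})x_{ij}=m_i$ for every buyer.

*Optimal goods:* $x_{ij}>0$ only if $u_{ij}>0$ and $j$ attains $y_i=\min_{k:u_{ik}>0}(p_k+c_{ik})/u_{ik}$.

As in [8], a good of price zero may be left partly unsold. Prices are unique (see below), so they agree with those of [7] whenever an equilibrium that sells everything exists.

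The *rough square root* of a rational $a>0$ is the largest number $2^k$, $k\in\mathbb Z$, not exceeding $\sqrt a$. An *operation* is an addition, subtraction, multiplication, division, comparison or rough square root. Rounding $a$ to $k$ significant bits takes $O(k)$ operations: take the rough square root of $a^2$ and bisect.

Let $E$ consist of the pairs $ij$ with $u_{ij}>0$, the goods and the buyers, and put $N=|E|\ge3$. Each index $e\in E$ has two variables, listed in Table 1.

**Table 1.** The paired variables

| index $e$ | $x_e$ | $s_e$ | $w_e$ |
|---|---|---|---|
| pair $ij$ | $x_{ij}$ | $p_j+c_{ij}-u_{ij}y_i$ | $0$ |
| good $j$ | $1-\sum_i x_{ij}$ | $p_j$ | $0$ |
| buyer $i$ | $\sum_j u_{ij}x_{ij}$ | $y_i$ | $m_i$ |

Treat $p$ and $y$ as free variables. The relations in the table then read
$$Ax=b,\qquad s=c+A^{T}(p,y).\tag{1}$$
The rows of $A$ are the goods and buyers. Column $ij$ has $1$ in row $j$ and $-u_{ij}$ in row $i$, and the remaining columns are unit vectors. A pair $z=(x,s)\ge0$ satisfying (1) is *feasible*, and the numbers $x_es_e$ are its *products*. Equilibria are exactly the feasible pairs with products $w$.

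We write $f\lesssim g$ or $f=O^*(g)$ if $|f|\le N^{O(1)}g$, and $f\approx g$ if $f\lesssim g\lesssim f$. The hidden exponents are absolute constants. Vector norms are Euclidean and matrix norms are operator norms.

### The weighted path

**Lemma 1.** *Every vector $\omega\ge0$ is the product vector of a feasible pair. Let $(x,s)$ and $(x',s')$ be feasible with products $\omega$ and $\omega'$, and let $\delta=\|\sqrt\omega-\sqrt{\omega'}\|$. Then for every $e$,*
$$\big|\sqrt{x'_es_e}-\sqrt{\omega_e}\big|\le2\delta,\qquad \big|\sqrt{x_es'_e}-\sqrt{\omega_e}\big|\le2\delta.\tag{2}$$

*Proof.* The set $\{x\ge0:Ax=b\}$ is bounded and contains a positive point. Minimize $c\cdot x-\sum_e\omega_e\log x_e$ over it. The Karush–Kuhn–Tucker conditions give the required $s$.

By (1), $(x-x')\cdot(s-s')=0$. Hence $\sum_e(x_es'_e+x'_es_e)=\sum_e(\omega_e+\omega'_e)$. Subtracting $2\sum_e\sqrt{\omega_e\omega'_e}$ gives
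$$\sum_e\big(\sqrt{x_es'_e}-\sqrt{x'_es_e}\big)^2=\delta^2 .$$
So the two square roots in each term are within $\delta$ of their geometric mean $(\omega_e\omega'_e)^{1/4}$, which is within $\delta$ of $\sqrt{\omega_e}$. □

When $\omega_e>0$, eq. (2) says that $\sqrt{x'_e/x_e}$ and $\sqrt{s'_e/s_e}$ are within $2\delta/\sqrt{\omega_e}$ of $1$. In particular, positive products determine the pair. Similarly, the equilibrium values $y_i$ are unique, and so are the prices $p_j=\max\{0,\max_i(u_{ij}y_i-c_{ij})\}$.

**Definition 2.** *At **level** $\mu>0$, buyer $i$ is **large** if $m_i\ge\mu$. All other indices of $E$ are **small**. A **target** is a vector $\omega$ with $\omega_i=m_i$ for large $i$ and $\mu\le\omega_e\le2N\mu$ for small $e$. An **$\eta$-estimate** of a positive pair is a rational vector whose coordinates have relative error at most $\eta$.*

Let $z(\mu)$ be the pair with products $\max(w_e,\mu)$. The algorithm follows $z(\mu)$ as $\mu$ decreases. Other targets are needed only to get started.

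## Bases and completions

### Scaled tableaux

Let $B\subseteq E$ be a basis of $A$. For $e\notin B$, call $\nu_e=x_e$ the *input* and $\varphi_e=s_e$ the *output*. For $e\in B$, the input is $\nu_e=s_e$ and the output is $\varphi_e=x_e$. With $T=A_B^{-1}A_{E\setminus B}$, eq. (1) becomes
$$x_B=A_B^{-1}b-Tx_{E\setminus B},\qquad s_{E\setminus B}=c_{E\setminus B}+T^{T}(s_B-c_B).$$
Thus $\varphi=\text{const}+M\nu$ for a skew-symmetric matrix $M$.

Fix a level $\mu$ and a target $\omega$ with pair $z$. Evaluate $\lambda_e=\sqrt{\mu\nu_e/\varphi_e}$ at $z$, and define *scaled coordinates*
$$\hat\nu_e=\nu_e/\lambda_e,\qquad \hat\varphi_e=\lambda_e\varphi_e/\mu,\qquad \hat M_{ef}=\lambda_e\lambda_fM_{ef}/\mu .$$
The matrix $\hat M$ is skew-symmetric. At $z$ we have $\hat\nu_e=\hat\varphi_e=r_e$, where $r_e=\sqrt{\omega_e/\mu}\ge1$.

Put $\operatorname{vol}(B)=|\det A_B|\prod_{e\in B}\sqrt{x_e/s_e}$, again evaluated at $z$. If $\hat M_{ef}\neq0$, then exactly one of $e,f$ lies in $B$, and by Cramer's rule
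$$|\hat M_{ef}|=\operatorname{vol}(B\triangle\{e,f\})/\operatorname{vol}(B).\tag{3}$$
Call $B$ *good* if all $|\hat M_{ef}|\le3$. In that case $\|\hat M\|\le3N$. Moreover, every basis has volume at most $(3N)^N\operatorname{vol}(B)$, because the ratio of volumes is the absolute value of a minor of $\hat M$.

A good basis can be found from a $\frac1{20}$-estimate of $z$ in $N^{O(1)}$ operations. Scale the columns by the estimated $\sqrt{x_e/s_e}$, and repeatedly choose the column farthest from the span of those already chosen. This gives a volume within a factor $N!$ of the largest [15]. Then exchange columns as long as an exchange doubles the estimated volume, which happens $O(N\log N)$ times. Only squares are compared, so the computation is rational.

### Solving the budget equations

Suppose the inputs of the small indices are prescribed. A *completion* is a solution of (1) with these inputs such that $\nu_i>0$ and $\nu_i\varphi_i=m_i$ for every large $i$. Its small coordinates may have any sign.

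**Lemma 3.** *Rational small inputs have at most one completion. If it exists, each coordinate has the form $R(t)+R'(t')$. Here $R,R'$ are rational functions of degree $O(N)$ over $\mathbb Q$, and each of $t,t'$ is the largest root of an equation*
$$\sum_{k\in C}\frac{m_k}{t+a_k}=b_C\tag{4}$$
*with rational coefficients, where $C$ is a set of buyers. Each price is affine in one root, and each $x_e$ depends on at most one root.*

*This description, and the sign and $k$ leading bits of each coordinate, can be computed in $kN^{O(1)}$ operations on numbers of polynomial size. If the data and the inputs have total length $S$, then every non-zero coordinate has absolute value between $2^{-\operatorname{poly}(S)}$ and $2^{\operatorname{poly}(S)}$.*

*Proof.* View the columns $ij\in B$ as edges between buyers and goods. Since $A_B$ is non-singular, each connected component has as many basic columns as nodes. So it consists of a spanning tree and one further column.

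Suppose the further column belongs to a large buyer $i$, and put $t=y_i$. The tree edges have prescribed $s_e$. They make each $p_j$ and $y_k$ in the component an affine function of $t$ with positive slope; write $y_k=g_k(t+a_k)$. Multiply the rows of $Ax=b$ in the component by these slopes and add them. The tree edges cancel, leaving $\sum_{k\in C}g_kx_k=b_C$. Here $C$ is the set of large buyers in the component, and $b_C$ is determined by the prescribed inputs. Substituting $x_k=m_k/y_k$ gives (4).

On the range where all these $y_k$ are positive, the left side of (4) decreases from $\infty$ to $0$. Hence $b_C>0$ and $t$ is the largest root. There is also one root between any two consecutive poles, so all roots are real.

In the other components, the prescribed inputs determine $p$ and $y$ rationally. In every component, the basic $x_e$ are affine in the numbers $m_k/y_k$ of its large buyers. Each $s_e$ involves at most two components. This proves uniqueness and the description.

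Comparing $\zeta=R(t)+R'(t')$ with a rational number amounts to deciding an existential sentence in two real variables, with polynomials of degree $O(N)$. This takes $N^{O(1)}$ arithmetic operations and comparisons on numbers of polynomial size [16].

It remains to find the order of magnitude of $\zeta\ne0$. Merge equal poles in the equations for $t$ and $t'$, clear denominators, and let $P,P'$ be the companion matrices. Then $\zeta$ is an eigenvalue of the rational matrix
$$Z=R(P)\otimes I+I\otimes R'(P').$$
This matrix has order $d\le N^2$ and only real eigenvalues.

Let $\zeta_1^2\ge\dots\ge\zeta_d^2$ be their squares. The elementary symmetric functions $\sigma_l$ of the squares can be read from the characteristic polynomial of $Z^2$, and
$$\zeta_1^2\cdots\zeta_l^2\le\sigma_l\le2^d\zeta_1^2\cdots\zeta_l^2 .$$
So $\zeta^2$ is within a factor $2^d$ of some $\sigma_l/\sigma_{l-1}$, which proves the size bound. Rough square roots of these ratios give a list of $O(d^2)$ powers of two, one of which is within a factor two of $|\zeta|$. Comparisons identify it, and bisection supplies further bits. □

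If the transportation costs and the prescribed inputs are zero, then all $a_k=0$ and (4) is linear. This is the rational situation exploited in [7].

**Lemma 4.** *Let $z$ be the pair of a target, and let $\|\hat M\|\le G$ with $G\ge1$. Change the scaled small inputs of $z$ by a vector $h$, where $4G\|h\|\le r_i$ for every large $i$. Then the completion exists, and each of its scaled coordinates is within $3G^2\|h\|$ of that of $z$.*

*Proof.* Let $d$ be the change in the scaled large inputs. The budget equation $(r_i+d_i)\big(r_i+(\hat M(h,d))_i\big)=r_i^2$ is equivalent to
$$\Psi_i(d):=\frac{d_i}{1+d_i/r_i}+(\hat M(h,d))_i=0 .$$
On the ball $\|d\|\le2G\|h\|$ we have $|d_i|\le r_i/2$. By skew-symmetry,
$$d\cdot\Psi(d)\ge\tfrac23\|d\|^2-G\|h\|\|d\|,$$
which is non-negative on the boundary. By Brouwer's theorem, $\Psi$ has a zero in the ball. The inputs then change by at most $3G\|h\|$ in norm, and the outputs by at most $3G^2\|h\|$. □

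## The algorithm

We use three parameters,
$$\eta=N^{-c_1},\qquad \varepsilon=\eta^2,\qquad K=N^{c_2N}.$$
Here $c_1$ is a sufficiently large absolute integer constant, and $c_2$ is a sufficiently large integer relative to $c_1$. The algorithm maintains a level $\mu$ and an $\eta$-estimate of $z(\mu)$.

### Short steps

**Lemma 5.** *Let $z$ be the pair of a rational target. From an $\eta$-estimate of $z$, one can compute in $N^{O(1)}$ operations an $\varepsilon$-estimate whose coordinates have $O(\log N)$ significant bits.*

*Proof.* Let $(\tilde\nu,\tilde\varphi)$ be the estimate, written in a good basis. Let $(\bar\nu,\bar\varphi)$ be the completion of its small inputs. By Lemma 4 it exists, and its scaled inputs differ from those of $z$ by a vector $\Delta$ with $\|\Delta\|\lesssim\eta$. Using Lemma 3, compute the completion to relative error $\eta^2$.

The residual $\rho_e=\bar\nu_e\bar\varphi_e-\omega_e$ is exactly zero for large $e$. For small $e$, we now know it to within $O^*(\eta^2\mu)$. With these values of $\rho$, solve the linear system
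$$\tilde\varphi_ea_e+\tilde\nu_e(Ma)_e=\rho_e\qquad(e\in E).$$
Put $\hat a_e=a_e/\lambda_e$ and $\hat\rho_e=\rho_e/(\mu r_e)$. Dividing equation $e$ by $\mu r_e$ gives
$$(I+\hat M+O^*(\eta))\,\hat a=\hat\rho+O^*(\eta^2).$$
On the other hand, expanding $\bar\nu_e\bar\varphi_e$ gives $(I+\hat M)\Delta=\hat\rho+O^*(\eta^2)$. Since $\hat M$ is skew-symmetric, $\|(I+\hat M)^{-1}\|\le1$. Therefore $\|\hat a-\Delta\|\lesssim\eta^2$.

Subtracting $(a,Ma)$ from the computed completion yields an $O^*(\eta^2)$-estimate of $z$. Repeating the procedure once, with this error in place of $\eta$, gives error $O^*(\eta^4)\le\varepsilon/4$. Finally, round the coordinates. □

A *short step* applies Lemma 5 and then multiplies $\mu$ by $1-\eta/(20N)$. The old and new targets have $\delta\le\eta\sqrt\mu/20$. By (2), the vector we hold is an $\eta$-estimate at the new level.

To start, let $\mu_0$ exceed all $m_i$ and $c_{ij}$, and set
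$$x_{ij}=1/N,\qquad p_j=2N\mu_0,\qquad y_i=N\mu_0/\max_ju_{ij}.$$
This pair is feasible, all its products lie in $[\mu_0,2N\mu_0]$, and no buyer is large. Move the target linearly to $(\mu_0,\dots,\mu_0)$ in $N^{O(1)}$ equal steps, applying Lemma 5 before each. By (2), we obtain an $\eta$-estimate of $z(\mu_0)$.

### Jump procedure

Suppose we have an $\varepsilon$-estimate $(\tilde\nu,\tilde\varphi)$ of $z(\mu)$ and a good basis. Suppose also that we have *rates* $\beta_e\in\{0,1,2\}$, with $\beta_i=1$ for large $i$. The rates are a guess: when the level is multiplied by $\theta^2$, a small input should be multiplied by $\theta^{\beta_e}$ and its output by $\theta^{2-\beta_e}$.

Let $z^\circ$ be the completion whose small inputs are $\tilde\nu_e$ if $\beta_e=0$, and zero otherwise. It is the predicted end of the path.

**Definition 6.** *A number $\theta\in(0,1]$ is **admissible** if the following hold, in the scaled coordinates of level $\mu$.*

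(a) *$m_i\ge\mu/\varepsilon^2$ for every large buyer, and $m_i\le\theta^2\mu$ for every small buyer.*

(b) *$|\hat M_{ef}|\le\varepsilon\min(1,\theta^{2-\beta_e-\beta_f})$ whenever $\beta_e+\beta_f\ne2$.*

(c) *$|\hat\varphi^\circ_e|\le\varepsilon\theta^{2-\beta_e}$ for every small $e$ with $\beta_e<2$.*

The first part of (a) says that $r_i\ge1/\varepsilon$ for large $i$. By Lemma 4, it ensures that $z^\circ$ exists.

**Lemma 7.** *Let $\theta$ be admissible. For each small $e$, multiply $\tilde\nu_e$ by $\theta^{\beta_e}$ and $\tilde\varphi_e$ by $\theta^{2-\beta_e}$, and leave the large coordinates unchanged. The result approximates $z(\theta^2\mu)$ with relative error at most $\eta$. If every $\theta\in(0,1]$ is admissible, then $z^\circ$ is an equilibrium.*

*Proof.* Put $h_f=0$ if $\beta_f=0$, and $h_f=r_f-\hat\nu_f^\circ$ otherwise. By Lemma 4, $\|h\|\lesssim1$. Let $z^\theta$ be the solution of (1) with scaled inputs $\hat\nu_f^\circ+\theta^{\beta_f}h_f$. Its outputs are
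$$\hat\varphi_e^\theta=\hat\varphi_e^\circ+\sum_f\theta^{\beta_f}\hat M_{ef}h_f .$$
The scaled inputs of $z^1$ are within $\varepsilon$ of those of $z(\mu)$, so $\hat\varphi^1_e=r_e+O^*(\varepsilon)$.

*Case 1: $e$ is small.* Here $\hat\nu_e^\theta=\theta^{\beta_e}(1+O(\varepsilon))$. By (b) and (c),
$$\theta^{\beta_e-2}\hat\varphi_e^\theta-\hat\varphi_e^1=(\theta^{\beta_e-2}-1)\hat\varphi^\circ_e+\sum_f(\theta^{\beta_e+\beta_f-2}-1)\hat M_{ef}h_f=O^*(\varepsilon).$$
Thus $\hat\varphi_e^\theta=\theta^{2-\beta_e}(1+O^*(\varepsilon))$, and the scaled product is $\theta^2(1+O^*(\varepsilon))$.

*Case 2: $i$ is large.* We have $\hat\nu^\circ_i=r_i-h_i$ and
$$\hat\varphi_i^\circ=r_i^2/(r_i-h_i)=r_i+h_i+O^*(\varepsilon).$$
By (b),
$$\hat\varphi_i^\theta-\hat\varphi_i^\circ-\theta(\hat\varphi_i^1-\hat\varphi_i^\circ)=\theta\sum_f(\theta^{\beta_f-1}-1)\hat M_{if}h_f=O^*(\theta\varepsilon).$$
Hence $\hat\varphi_i^\theta=\hat\varphi_i^\circ-\theta h_i+O^*(\theta\varepsilon)$. Since $\hat\nu_i^\circ\hat\varphi_i^\circ=r_i^2$ exactly and $\varepsilon r_i\ge1$,
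$$\hat\nu_i^\theta\hat\varphi_i^\theta=r_i^2+\theta h_i(\hat\varphi_i^\circ-\hat\nu_i^\circ)-\theta^2h_i^2+O^*(\theta\varepsilon r_i)=r_i^2+O^*(\theta\varepsilon r_i).$$
Both factors on the left equal $r_i(1+O^*(\varepsilon))$.

So $z^\theta$ is positive and feasible, and it agrees with the proposed vector to relative error $O^*(\varepsilon)$. By (a) and the two cases, its products and those of $z(\theta^2\mu)$ have $\delta\lesssim\varepsilon\theta\sqrt\mu$. Eq. (2) now bounds the total relative error by $O^*(\varepsilon)\le\eta$.

If every $\theta$ is admissible, then all buyers are large. Letting $\theta\to0$ shows that $z^\circ$ is feasible with products $w$. □

The procedure in Table 2 is therefore correct whatever rates it is given. Its tests bound $\theta$ from below by rationals and square roots of rationals. Together with Lemma 3, this shows that it takes $N^{O(1)}$ operations.

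**Table 2.** Jump procedure

1. If some large buyer has $m_i<\mu/\varepsilon^2$, return without change.
2. Describe $z^\circ$ by Lemma 3. For each of the numbers $|\hat M_{ef}|$ and $|\hat\varphi^\circ_e|$, compute a rational upper bound that is at most twice its value. Test (a)–(c) using these bounds.
3. If $\theta=1$ fails, return without change.
4. If every $\theta\in(0,1]$ passes, output $z^\circ$ and stop.
5. Otherwise take the least power of two $\theta$ that passes. Replace $\mu$ by $\theta^2\mu$, and update the estimate by Lemma 7.

### The main loop

**Algorithm 1.** Compute an $\eta$-estimate of $z(\mu_0)$ and set $\mu=\mu_0$. Then repeat the following *round*.

1. Record the current level $\mu_1$ and the current estimate.
2. Take short steps until $\mu\le\mu_1/K$. Apply Lemma 5 and find a good basis.
3. For each small $e$, divide the current estimate of its input variable by the recorded estimate of the same variable. Choose $\beta_e\in\{0,1,2\}$ so that $(\mu/\mu_1)^{\beta_e/2}$ is multiplicatively closest to this quotient.
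4. Run the jump procedure.

Since $\log K=O(N\log N)$, a round takes $N^{O(1)}$ operations.

## Running time analysis

We show that the rates change only polynomially often along the path. The objects constructed in this section are used only in the analysis.

### Covering circulations

Consider a network with at most $N$ nodes and $2N$ arcs. An ordinary arc $a$ carrying flow $g_a\ge0$ draws $g_a$ at its tail and delivers $\gamma_ag_a$ at its head, where $\gamma_a>0$. A *source* arc only delivers, and a *sink* arc only draws. A *circulation* is a flow that is balanced at every node.

Each arc has a limit $\kappa_a\in(0,\infty]$ and a type in $\{0,1,2\}$. Only sources and sinks may have type 1. The *loads* of a flow are
$$\ell_\tau(g)=\max\{g_a/\kappa_a: a\text{ has type }\tau\},\qquad\tau=0,1,2,$$
where an empty maximum is zero. Walks use ordinary arcs only, and may be empty or closed. The following is a version of the path cover of Dadush *et al.* [9].

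**Lemma 8.** *For any nodes $o,v$ there is a family of $N^{O(1)}$ walks from $o$ to $v$ with the following property. Given a flow along a walk from $o$ to $v$ of at most $N$ arcs, there are flows $W'$ and $W''$ along walks of the family such that:*

(i) *$W'$ delivers the same amount and draws no more;*

(ii) *$W''$ draws the same amount and delivers no more;*

(iii) *the loads of both are at most $N$ times those of the given flow.*

*Proof.* Consider the walks of at most $N$ arcs, each delivering one unit. An *occurrence* is an arc together with its position, counted from the end of the walk. Give each walk a triple: the amount drawn, and the largest ratio of flow to limit among its occurrences of type 0 and of type 2.

Choose one walk for each coordinatewise minimal triple. For each of its non-zero ratios, mark an occurrence attaining that ratio. There are $N^{O(1)}$ possible markings. We claim that different minimal triples have different markings.

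Let $W_1,W_2$ have the same marking. If nothing is marked, their triples are comparable and hence equal. Otherwise let $e$ be the marked occurrence nearest the end. Let $X_k$ be the ratio of $W_k$ for the type of $e$, and $Y_k$ its ratio for the other type. Assume $t=X_1/X_2\le1$, and note that $t$ is the ratio of the two flows on $e$.

Suppose $Y_1>Y_2$, so that there is a second marked occurrence $f$. In $W_1$, replace the stretch from $f$ to $e$ by that of $W_2$. The new stretch has ratios at most $tX_2=X_1$ and $tY_2<Y_1$. The flow on $f$ strictly decreases, and so do all earlier flows and the amount drawn. This contradicts minimality. Hence $Y_1\le Y_2$.

Now suppose $t<1$. In $W_2$, replace the part from $e$ onwards by that of $W_1$. Neither ratio increases, and the amount drawn is multiplied by $t$, again a contradiction. So $X_1=X_2$. By symmetry $Y_1=Y_2$, and by minimality the triples are equal.

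The chosen walks provide $W'$, since an arc occurs at most $N$ times in a walk. The same argument in the reversed network provides $W''$. □

**Lemma 9.** *Let $e$ be an ordinary arc or a sink. There is a family $\mathcal H$ of $N^{O(1)}$ circulations, each with unit flow on $e$, with the following property. For every circulation $g$ with unit flow on $e$, some $g'\in\mathcal H$ has $\ell_\tau(g')\lesssim\ell_\tau(g)$ for $\tau=0,1,2$. The members of $\mathcal H$ have size polynomial in the size of the gains.*

*Proof.* Let $o$ be the tail of $e$. Detach this tail to a new node, and give every source and sink a new end node. The decomposition theorem for generalized flows [17] writes $g$ as a sum of at most $2N$ non-negative pieces. Each piece is a circulation, or a path that starts at a deficit node or a gaining cycle and ends at an excess node or a losing cycle.

Keep only the pieces that start with $e$ or end at the excess of $o$. In the original network they are of three kinds.

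- A *feed* is a source or gaining cycle, followed by a path to $o$.
- A *drain* is $e$, followed by a path to a sink or losing cycle. If $e$ is a sink, it is just $e$.
- A *loop* is $e$, followed by a path back to $o$.

Each is balanced except at $o$, and their sum is a circulation with unit flow on $e$. We replace every piece, preserving its imbalance at $o$ and not decreasing its flow on $e$.

In a feed, replace the path and the cycle by their walks $W'$. The new path needs no more supply, and the new cycle generates no less. Scale down the source or cycle to restore balance. Treat a drain in the same way using $W''$.

For a loop, normalize so that it draws $1$ and returns $\rho$. Replacing its path by $W''$ gives a flow $Z''$ that draws $1$ and returns $\rho''\le\rho$. Using $W'$ instead, and reducing the flow on the initial arc $e$, gives a flow $Z'$ that draws $\sigma\le1$ and returns $\rho$. Their imbalances satisfy
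$$\rho''-1\le\rho-1\le\rho-\sigma .$$
Move $(a,a')$ along the segments from $(1,0)$ to $(1,1)$ to $(0,1)$. At some point $aZ''+a'Z'$ has imbalance $\rho-1$. Its flow on $e$ is at least $a+a'\sigma$. This is at least $1$ if $a=1$. If $a'=1$, the imbalance equation gives $a+\sigma=1+a\rho''\ge1$.

We obtain a circulation with flow at least $1$ on $e$ and with loads $O(N^2)$ times those of $g$. It is a sum of at most $4N$ terms. Each term is balanced except at $o$, and is a multiple of one of $N^{O(1)}$ fixed flows built from the walks of Lemma 8.

Cancel positive against negative imbalances. This splits the sum into at most $4N$ circulations, each involving one balanced term or two unbalanced terms. One of them has flow at least $1/(4N)$ on $e$. Up to scaling there are only $N^{O(1)}$ such circulations. Those that use $e$, normalized to unit flow on $e$, form $\mathcal H$. □

### Regular stretches of the path

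**Proposition 10.** *There is a set $\Lambda$ of $N^{O(1)}$ numbers between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$, containing all $m_i$, with the following property. On each interval of $(0,\infty)\setminus\Lambda$ there are constants $\xi_e$ in the same range and exponents $\alpha_e\in\{0,1,2\}$ such that*
$$x_e(\mu)\approx\xi_e\mu^{\alpha_e/2}\quad\text{for small }e,\qquad x_i(\mu)\approx\xi_i\quad\text{for large }i .$$

*Proof.* Choose an equilibrium $(x^*,s^*)$ whose allocation is a vertex of the polytope of equilibrium allocations. The positive coordinates of $x^*$ other than those of buyers have independent columns, and buyer columns extend them to a basis. So $(x^*,s^*)$ is the completion of zero inputs, with all buyers large. By Lemma 3, its non-zero coordinates lie between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$.

Restrict $\mu$ to an interval containing no $m_i$, and write $z(\mu)=(x,s)$. Apply (2) to this pair and the equilibrium, with $\delta\le\sqrt{N\mu}$. For small $f$ and large $i$, we get
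$$x_fs_f^*,\ x_f^*s_f\le9N\mu,\qquad \Big|\frac{x_i}{x_i^*}-1\Big|,\ \Big|\frac{s_i}{s_i^*}-1\Big|\le8N\sqrt{\mu/m_i}.\tag{5}$$
Since $x_is_i=x_i^*s_i^*$, it follows that $x_i\approx x_i^*$.

Let $Q$ be the set of $h\in\ker A$ with
$$-x_f^*\le h_f\le\mu/s_f^*\quad(f\text{ small}),\qquad |h_i|\le x_i^*\sqrt{\mu/m_i}\quad(i\text{ large}),$$
where $\mu/0=\infty$. For small $e$, put $H_e=\max_{h\in Q}h_e$.

**Claim.** $x_e\approx x_e^*+H_e$.

By (5), $(x-x^*)/(9N)\in Q$, so $x_e\le x_e^*+9NH_e$. Conversely, let $h\in Q$, so that $h\cdot(s-s^*)=0$. By (5), a large index contributes at least $-8N\mu$ to this sum. A small index contributes
$$(x_f^*+h_f)s_f-x_f^*s_f-h_fs_f^*\ \ge\ (x_f^*+h_f)s_f-10N\mu .$$
All the terms $(x_f^*+h_f)s_f$ are non-negative, so each is at most $10N^2\mu$. Since $s_e=\mu/x_e$, we get $x_e^*+h_e\le10N^2x_e$. This proves the claim.

Now build a network on the buyers and goods, with one arc for increasing and one for decreasing each $h_f$. For $f=ij$, these are an arc from $j$ to $i$ with gain $u_{ij}$ and its reverse. For a good or a buyer, they are a sink and a source. The equation $Ah=0$ is flow balance.

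The bounds defining $Q$ take the form $g_a\le\kappa_a\mu^{\tau/2}$, with $\kappa_a$ independent of $\mu$. This defines the type $\tau$ of each arc, and only the sources and sinks of large buyers have type 1. Delete the arcs with zero limit and the arc that decreases $h_e$. Applying Lemma 9 to the arc that increases $h_e$ gives
$$x_e(\mu)\approx\max\Big\{x_e^*,\ \max_{g\in\mathcal H}\ \min_{\tau}\frac{\mu^{\tau/2}}{\ell_\tau(g)}\Big\}.$$

The right side is formed from $N^{O(1)}$ monomials in $\mu$ with exponents $0$, $\frac12$ or $1$. Their finite non-zero coefficients lie between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. It can switch from one monomial to another only where two of them cross. Let $\Lambda$ consist of the $m_i$ and all these crossing points, over all $e$ and the at most $m+1$ intervals. □

We refine $\Lambda$ once more. Put $\alpha_i=1$ for large $i$. On each interval of Proposition 10, we have $x_e/s_e\approx\text{const}\cdot\mu^{\alpha_e-1}$. So $\operatorname{vol}(B)$ is within a factor $N^{O(N)}$ of a monomial
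$$v_B\,\mu^{k_B/2},\qquad k_B=\sum_{e\in B}(\alpha_e-1).$$
Since $k_B$ is an integer in $[-N,N]$, the maximum of these monomials over all bases has at most $2N$ breakpoints. Add these breakpoints and $2\mu_0$ to $\Lambda$. The bounds on the number and the size of its elements still hold. Call the resulting intervals of $(0,\infty)\setminus\Lambda$ *regular*.

**Lemma 11.** *Suppose a round starts in a regular interval $(\mu_-,\mu_+)$. If $\mu_-=0$, the algorithm stops in this round. Otherwise it either stops or ends the round at a level at most $4K^2\mu_-$.*

*Proof.* Let $\mu\le\mu_+/K$ be the level after the short steps. We may assume $\mu\ge K^2\mu_-$. Let $B$ be the good basis found.

The three candidates in step 3 of Algorithm 1 differ by factors of at least $\sqrt K$. By Proposition 10, the rates are therefore guessed correctly: $\beta_e=\alpha_e$ for $e\notin B$, and $\beta_e=2-\alpha_e$ for $e\in B$. Keep $B$ fixed, and show the dependence of the scaling on the level. Whenever $\theta^2\mu$ lies in the interval,
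$$\lambda_e(\theta^2\mu)\approx\theta^{\beta_e}\lambda_e(\mu),\qquad|\hat M_{ef}(\theta^2\mu)|\approx\theta^{\beta_e+\beta_f-2}|\hat M_{ef}(\mu)|.\tag{6}$$

One volume monomial is the largest throughout the interval; let its exponent be $k/2$. On $[K\mu_-,\mu_+/K]$, every volume monomial with another exponent is smaller by a factor of at least $\sqrt K$. A good basis has volume within $N^{O(N)}$ of the largest. Hence $k_B=k$, and the volume of $B$ stays within $N^{O(N)}$ of the largest throughout the interval.

If $M_{ef}\ne0$, the basis $B'=B\triangle\{e,f\}$ has $k_{B'}=k+\beta_e+\beta_f-2$. By (3), for every positive $\mu'\in[K\mu_-,\mu]$,
$$|\hat M_{ef}(\mu')|\le N^{O(N)}K^{-1/2}\qquad\text{whenever }\beta_e+\beta_f\ne2.\tag{7}$$
The remaining entries are $O^*(1)$ by (6). Thus $\|\hat M(\mu')\|\lesssim1$.

Write $\mu'=\vartheta^2\mu$. In the scaled coordinates of level $\mu'$, the small inputs of $z^\circ$ are $O^*(1)$: they are zero, or they belong to indices of rate zero. Large buyers have $r_i\ge\sqrt K$. Apply Lemma 4 at level $\mu'$, and recall that completions are unique. It follows that the small outputs of $z^\circ$ are also $O^*(1)$ in these coordinates. Converting to level $\mu$ by (6),
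$$|\hat\varphi_e^\circ|\lesssim\vartheta^{2-\beta_e}\qquad(e\text{ small}).\tag{8}$$

Suppose $\mu_->0$, and put $\theta_0=K\sqrt{\mu_-/\mu}\le1$. Condition (a) holds at $\theta_0$, because the interval contains no $m_i$. Eqs (6) and (7), at the levels $\mu$ and $\theta_0^2\mu$, give (b) with $\varepsilon/2$ in place of $\varepsilon$. Eq. (8) with $\mu'=K\mu_-$, that is $\vartheta=\theta_0/\sqrt K$, gives (c) with $\varepsilon/2$. So $\theta_0$ passes the test. The procedure either stops or takes $\theta\le2\theta_0$.

If $\mu_-=0$, then (7) and (8) hold for arbitrarily small $\mu'$, and all buyers are large. So every $\theta$ passes. □

**Theorem 12.** *For every linear Fisher market with rational data and non-negative transportation costs, Algorithm 1 outputs an exact equilibrium in the form of Lemma 3. It uses $(mn+1)^{O(1)}$ arithmetic operations, comparisons and rough square roots, on rationals of size polynomial in $L$. With arithmetic operations and comparisons alone, it uses $(mn+1)^{O(1)}\log L$ operations.*

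*Proof.* Correctness follows from Lemma 7. Every round that does not stop divides the level by at least $K$. By Lemma 11, only $O(1)$ rounds start in any one regular interval, and the algorithm stops in the first round that starts below $\min\Lambda$. So there are $O(|\Lambda|)=N^{O(1)}$ rounds, each of $N^{O(1)}$ operations, and $N\le mn+m+n$.

Next we bound the sizes. The level is always $\mu_0$ times a power of four times polynomially many factors $1-\eta/(20N)$. By (2), the coordinates of $z(\mu)$, for $\mu\le\mu_0$, are at most $N^{O(1)}$ times those of the starting pair. Their products are at least $\mu$, which bounds them from below. Lemma 5 rounds every estimate, so all stored numbers have size $\operatorname{poly}(L)+O(|\log\mu|)$.

Each step computes from the data and the stored numbers, using numbers of size polynomial in theirs. Every round but the last starts at a level at least $\min\Lambda\ge2^{-\operatorname{poly}(L)}$. So those rounds use numbers of size $\operatorname{poly}(L)$. The last round starts from such numbers, and the same bound follows for it.

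Finally, the rough square root of a rational of size $S$ can be found in $O(\log S)$ arithmetic operations and comparisons, by repeated squaring and binary search on the exponent. □

By Lemma 3, the first $k$ bits of every price and allocation can be obtained in $kN^{O(1)}$ further operations.

## Necessity of square roots

The following argument is in the spirit of Hochbaum's lower bounds for nonlinear optimization [18].

**Proposition 13.** *Suppose a deterministic algorithm uses only arithmetic operations and comparisons, and outputs every equilibrium price within a factor of two. Then it needs $\Omega(\log L)$ operations in the worst case, even with two buyers and one good.*

*Proof.* Let both utilities be $1$, and take $m_1=c_{11}=a$, $m_2=1$ and $c_{21}=0$. Market clearing reads $a/(p+a)+1/p=1$, that is, $p^2=p+a$. For $a\ge1$ this gives $\sqrt a\le p\le2\sqrt a$.

Consider the inputs $a=2^k$, $1\le k\le L$, which have length $O(L)$. An algorithm making $T\ge1$ operations has at most $3^T$ computation paths. On each path it outputs a rational function $R(a)$ whose numerator and denominator have degree at most $D=2^T$.

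Fix a path. Discard the $O(DT)$ values of $k$ for which $2^k$ is within a factor $4D$ of the modulus of a zero or pole of $R$. The remaining values form at most $2D+1$ runs. Factoring $R$ shows that, on each run, $|R(a)|$ is within an absolute constant factor of a monomial in $a$ with an integer exponent. Such a monomial is within a constant factor of $\sqrt a$ for only $O(1)$ values of $k$.

So each path is correct for $O(DT)$ inputs, and $L=O(6^TT)$. □

Thus, for estimating prices without square roots, the dependence on $L$ in Theorem 12 is optimal.

## Conclusion

Transportation costs destroy the rationality of linear Fisher markets, but strong polynomiality survives once rough square roots are allowed. The forest structure used by simplex-like algorithms also survives: a basis still determines a point, through at most one equation for each of its components.

We have not tried to optimize the degree of the polynomial, which is large. Proposition 13 concerns numerical prices, and it remains open whether the support of an equilibrium can be found in strongly polynomial time with no square roots at all. It would also be interesting to know whether the short steps can be replaced by pivots.
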